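# The Limits of Feasibility-Optimal Scheduling for Half-Duplex Sensor Networks over Unreliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou studied sensor networks in which packets must reach the sink of a routing tree by a common deadline over unreliable links. With full-duplex radios, a greedy policy fulfills all strictly feasible timely-throughput requirements. With half-duplex radios, he gave an exponential dynamic program, and a greedy policy stated to be optimal on single-source paths.

We show how far the half-duplex results can be extended. Deciding feasibility is PSPACE-complete under Turing reductions, even on lines and even on trees of depth two. On either class, a feasibility-optimal policy that runs polynomial-size circuits within each interval exists if and only if PSPACE ⊆ P/poly. This remains true when the requirements have inverse-polynomial slack. These lower bounds use many sources, flow-dependent generation times, and some links of inverse-polynomial reliability. We also show that the single-source result needs a correction: the greedy policy is feasibility-optimal on paths of at most three hops, and is not for any larger number of hops.

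## I. Introduction

In real-time surveillance, a measurement is useful only if it reaches the sink on time. Hou [1] modeled this setting by a routing tree with unreliable links, in which each flow requires a given fraction of its packets to meet a common deadline.

For full-duplex radios, he proved that each sensor can simply forward the packet of the flow that is furthest behind its requirement. For half-duplex radios, he gave a dynamic program with exponentially many states. He also proposed the Closest Sensor First Policy, and stated that it is feasibility-optimal when all packets are generated by one sensor at the start of an interval. It is natural to look for an efficient optimal policy on other simple topologies.

We show that, unless PSPACE ⊆ P/poly, there is none for lines with many sources and arbitrary generation times. The bound allows centralized control, unlimited computation between intervals, and inverse-polynomial slack in the requirements. No two sensors on a line share a parent, so the only difference from the full-duplex problem is that a sensor cannot send while it receives. This one restriction makes the problem PSPACE-hard.

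We prove the same bound for trees of depth two. Both constructions use only the reliabilities $1$, $1/2$ and $T^{-3}$, where $T$ is the interval length.

We then return to single-source paths. The Closest Sensor First Policy is feasibility-optimal for up to three hops. For every larger number of hops we give a counterexample with three flows, so Theorem 3 of [1] does not hold as stated.

Section II reviews earlier work, and Section III gives the model. Section IV develops a framework for lower bounds. Sections V and VI apply it to lines and to two-hop trees. Section VII treats the Closest Sensor First Policy, and Section VIII concludes.

## II. Related Work

Hou, Borkar, and Kumar [2] introduced the timely-throughput model for one-hop networks, and Hou [1] extended it to routing trees. Singh and Kumar [3] obtained optimal decentralized multi-hop policies under constraints that hold only on average. Singh, Kumar, and Modiano [4] treated interference, with guarantees that are asymptotic in the number of channels. Both [1] and [4] observe that the exact dynamic program is exponentially large, but neither proves a lower bound.

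Jones and Modiano [5] related per-packet deadlines on reliable links to pinwheel scheduling. For reliable half-duplex tandems, Tassiulas and Ephremides [6] showed that giving priority to links near the destination minimizes delay.

Papadimitriou [7] introduced stochastic satisfiability as a source of PSPACE-hard control problems. Papadimitriou and Tsitsiklis [8] proved hardness for closed multiclass queueing networks and restless bandits. Shah, Tse, and Tsitsiklis [9] proved hardness of low-delay scheduling under general interference. These reductions can design routes, transition laws, or conflicts freely, which is not possible on a line with one destination. Moseley et al. [10] recently proved #P-hardness for independent stochastic jobs on parallel machines.

Our technique is closest to that of Papadimitriou, Pollner, Saberi, and Wajc [11] for online stochastic matching. We borrow their use of unlikely events with large weights, and our two-hop construction follows their representation of literals. Liberatore [12] ruled out polynomial-size optimal policies for general succinct Markov decision processes, under a complexity assumption. We know of no earlier hardness result for the model of [1], and no earlier counterexample to its path theorem.

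## III. System Model

We use the half-duplex model of [1]. A *network* consists of a routing tree with $L$ links directed toward the sink, a reliability $p_\ell\in(0,1]$ for each link, an interval length $T$, and a set $F$ of flows. In each interval, flow $f$ generates one packet at its source at the start of slot $\tau_f$. Packets that have not reached the sink when the interval ends are dropped.

A transmission on link $\ell$ carries one packet and succeeds independently with probability $p_\ell$. Its outcome is known at the end of the slot. The links used in a slot must form a matching.

A *system* is a network with requirements $q=(q_f)\ge 0$. Let $e_f(k)$ indicate that the packet of $f$ is delivered in interval $k$.

**Definition 1.** A policy *fulfills* a system if $\liminf_K \frac1K\sum_{k\le K}e_f(k)\ge q_f$ almost surely for all $f$. The system is *feasible* if some policy fulfills it. It is *strictly feasible* if $q>0$ and $(1+\sigma)q$ is feasible for some $\sigma>0$. A policy is *feasibility-optimal* for a class if it fulfills every strictly feasible system in the class.

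**Definition 2.** In a *line system*, the tree is a path with the sink at one end. A *path-topology system* is a line system whose flows all have the same source and have $\tau_f=1$. In a *two-hop system*, every sensor is within two hops of the sink.

We write $T$ in unary and all other numbers as binary rationals. A *rule* is a centralized, possibly randomized, way of scheduling one interval. A policy selects a rule for each interval.

**Definition 3.** A policy has *polynomial size* if every rule it selects is computed, from random bits and the feedback of the current interval, by Boolean circuits of total size polynomial in the size of the network. The selection may depend arbitrarily on the system and on earlier intervals.

Thus only the work done within an interval is limited. The optimal full-duplex policy of [1] has polynomial size, since it uses a fixed priority order in each interval.

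Let $Q$ be the set of vectors of delivery probabilities attained by rules. Given weights $w$, the *value* of a rule with vector $x$ is $w\cdot x$. Let $V(w)=\max_{x\in Q}w\cdot x$. The dynamic program of [1] computes $V(w)$ for $w_f=d_f(k)^+$, where $d_f(k)=kq_f-\sum_{k'\le k}e_f(k')$ is the *debt* of $f$.

**Lemma 1.**

(a) $Q$ is a polytope whose vertices and defining inequalities have polynomial bit size. A vector $q\ge0$ is outside $Q$ if and only if $w\cdot q>V(w)$ for some $w\ge0$ of polynomial bit size.

(b) If a policy fulfills $q$ and $w\ge0$, then the supremum of the values of the rules it may select is at least $w\cdot q$. A system is feasible if and only if $q\in Q$.

(c) For rational $w$, both $V(w)$ and an optimal action in any state can be computed in polynomial space.

*Proof.* (a) $Q$ is the convex hull of the vectors of the finitely many deterministic rules. These vectors have the common denominator $D^T$, where $D$ is the product of the denominators of the $p_\ell$. Hence $Q$ is described by inequalities of polynomial bit size [13, Theorem 10.2].

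A rule can withhold one packet while simulating its transmissions with private coins. This sets one coordinate to zero and preserves the others. So $V(w^+)=V(w)$, and the normal of a violated inequality can be replaced by its positive part.

(b) By Fatou's lemma, $w\cdot q\le\liminf_K\frac1K\sum_{k\le K}E[w\cdot e(k)]$. This proves the first claim and, with (a), shows that feasible vectors lie in $Q$. Conversely, repeating a rule with vector $q$ fulfills $q$.

(c) Evaluate the dynamic program depth first. The recursion has depth $T$. Each level stores the packet positions, an action, an outcome, and rationals of polynomial bit size. ∎

## IV. A Framework for Lower Bounds

In this section, we give a sufficient condition for a class of routing trees to be intractable. The idea is that a transmission on a very unreliable link almost never changes the state. If the packet has a large weight, the transmission still contributes a definite expected reward.

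### A. Scoring Games

**Definition 4.** A *scoring game* is played for $H$ slots on a half-duplex routing tree. Each link is either *rare* or has reliability $1$ or $1/2$. Each packet $f$ has a source, a generation slot, and a *worth* $v_f\in[0,\Lambda]$, where $\Lambda\ge1$, and its route contains a rare link. A transmission on a rare link always fails, but scores the worth of its packet. Nothing else scores.

**Lemma 2.** Take a scoring game and a rational $\eta\in(0,1)$. Let $T_0=H+\lceil 2H^2L^2\Lambda/\eta\rceil$ and $T\ge T_0$. In time polynomial in $T$ and the size of the game, one can construct a network on the same tree, with interval length $T$ and reliabilities in $\{1,1/2,T^{-3}\}$, together with weights $w\ge0$ and a number $C$, such that:

(a) If some rule for the game has expected score $S$, then $V(w)\ge C+S-\eta$.

(b) A rule for the network with value $J$, when run in the game, has expected score at least $J-C-\eta$.

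(c) $V(w)\le\eta T_0^2/2$, and each packet can be delivered with positive probability.

*Proof.* Give the rare links reliability $\varepsilon=T^{-3}$. Leave the first $T-T_0$ slots empty, and number the others $1,\dots,T_0$. Generate the packets of the game as prescribed. In slot $H+1$, also generate a packet of worth $\Lambda$ at the sending end of each rare link. Since $T_0-H\ge2L$, each packet can be delivered.

Let $\pi_\ell(t)$ be the delivery probability of a packet that crosses $\ell$ in slot $t$ and is then transmitted in every slot until it is delivered. Let $\ell(f)$ be the first rare link on the route of $f$, and put
$$\rho_\ell(t)=\frac{\pi_\ell(t)}{\pi_\ell(0)}\le1,\qquad w_f=\frac{v_f}{\varepsilon\,\pi_{\ell(f)}(0)} .$$
Let $C$ be the sum, over $H<t\le T_0$, of the maximum of $\sum_{\ell}\Lambda\rho_\ell(t)$ over matchings of rare links. All these numbers are computable in polynomial time.

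We first show that $\rho_\ell(t)$ is close to $1$ for $t\le H$. Suppose that $d$ links follow $\ell$, with reliabilities $p_1,\dots,p_d$. Put $z_0=1$, $z_i=1-p_i$, and $s=T_0-t-d$. Counting the failures on each link gives $\pi_\ell(t)=p_1\cdots p_d\,h_s$, where $h_s=\sum_{k_0+\dots+k_d=s}\prod_i z_i^{k_i}$. For $s\ge1$,
$$s\,h_s=\sum_{k_0+\dots+k_d=s-1}\Big(\sum_{i=0}^d(k_i+1)z_i\Big)\prod_i z_i^{k_i}\le(s+d)\,h_{s-1}.$$
Hence $\pi_\ell(t+1)/\pi_\ell(t)\ge1-L/(T_0-H)$ for $t<H$, and
$$\rho_\ell(t)\ge1-\frac{HL}{T_0-H}\qquad(t\le H).\tag{1}$$

Sample the outcomes of all links in all slots in advance. For a run of a rule, let $R$ be the sum of $v_f\rho_{\ell(f)}(t)$ over all $(f,t)$ such that $f$ is transmitted on $\ell(f)$ in slot $t$. Always $0\le R\le LT_0\Lambda$. Such a transmission succeeds and leads to delivery with probability at most $\varepsilon\pi_{\ell(f)}(t)$. So the rule has value $J\le E[R]\le LT_0\Lambda\le\eta T_0^2/2$, which proves (c).

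Let $R^0$ be the same sum for the *frozen run*, in which all outcomes on rare links are replaced by failures. The two runs differ with probability at most $\varepsilon LT_0$, and $\varepsilon LT_0\cdot LT_0\Lambda\le\eta/2$. Thus $J\le E[R^0]+\eta/2$. The first $H$ slots contribute at most the score of the game to $R^0$, and the other slots contribute at most $C$. This proves (b).

For (a), extend the given rule by using the matchings that define $C$ after slot $H$. A score is at most $HL\Lambda$, so (1) gives $E[R^0]\ge C+S-\eta/2$. In the network, follow this rule until a transmission on a rare link succeeds. From then on, forward only that packet, choosing any one if there are several.

The frozen run is independent of the sampled outcomes on rare links. A given pair $(\ell,t)$ is the only rare success up to slot $t$ with probability at least $\varepsilon(1-\varepsilon LT_0)$. The value is therefore at least $(1-\varepsilon LT_0)E[R^0]\ge C+S-\eta$. ∎

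### B. A Sufficient Condition for Intractability

A *stochastic formula* $\Phi$ has variables $x_1,\dots,x_n$ and clauses $K_1,\dots,K_m$, each on at most three variables. The variables are set in order. Each is either *random*, and set by a fair coin, or *chosen*, and set by a strategy that sees the earlier values. A strategy is *perfect* if it always satisfies $\Phi$.

We use the following form of IP = PSPACE [14]. It results from applying the Cook–Levin reduction to the verifier of a public-coin protocol with perfect completeness.

**Fact.** For each language in PSPACE and each length $k$, one can construct in time polynomial in $k$ a stochastic formula with $k$ additional input variables, with the following property. If an input in the language is substituted, there is a perfect strategy. If any other input is substituted, no strategy satisfies the formula with probability above $1/2$.

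**Definition 5.** A scoring game with *target* $\Gamma$ *encodes* $\Phi$ if:

- (E1) When $\Phi$ has a perfect strategy, some rule has expected score $\Gamma$.
- (E2) Any rule with expected score at least $\Gamma-\delta$ yields a strategy that satisfies $\Phi$ with probability at least $1-2\delta$. The strategy runs the rule once, with polynomial overhead.

A class of trees *admits encodings* if an encoding of any $\Phi$, on a tree in the class and with polynomially bounded $H$ and $\Lambda$, can be computed in polynomial time.

**Theorem 1.** Fix $\gamma>0$, and consider half-duplex networks on a class of trees that admits encodings.

(a) Approximating $V(w)$ for $w\ge0$ within a factor $1+T^{-\gamma}$ is PSPACE-hard.

(b) Deciding feasibility is PSPACE-complete under polynomial-time Turing reductions.

(c) The following are equivalent:

1. PSPACE ⊆ P/poly.
2. Some policy of polynomial size is feasibility-optimal.
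3. Some policy of polynomial size fulfills every system for which $q>0$ and $(1+T^{-\gamma})q$ is feasible.

These statements also hold when all reliabilities are restricted to $\{1,1/2,T^{-3}\}$.

*Proof.* We always apply Lemma 2 with $T=T_0^{\lceil2/\gamma\rceil}$, so that $T^{-\gamma}V(w)\le\eta/2$.

(a) Encode a formula given by the Fact, with its input substituted, and take $\eta=1/20$. If the formula has a perfect strategy, then $V(w)\ge C+\Gamma-\eta$. Otherwise (E2) bounds every expected score by $\Gamma-1/4$, so $V(w)\le C+\Gamma-1/4+\eta$. An approximation has additive error at most $\eta/2$ and separates these cases.

(b) Membership in PSPACE follows from Lemma 1 by trying all $w$ of polynomial bit size.

For hardness we use the Yudin–Nemirovskii theorem [15, Section 4.3]. Given a membership oracle for a convex body, a ball inside it, and a ball containing it, a rational linear function can be maximized to additive accuracy $2^{-b}$ in time polynomial in $b$ and the input size.

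The polytope $Q$ from (a) lies in the unit cube. It contains the simplex spanned by $0$ and the vectors of the rules that serve only one flow, and this simplex contains an explicit ball of polynomial bit size. So an oracle for feasibility solves the problem in (a).

(c) Assume 1. Each vertex of $Q$ is the unique maximizer of some $w$ of polynomial bit size, namely the sum of the normals of $|F|$ linearly independent tight inequalities. By Lemma 1(c), each vertex is then attained by a rule with polynomial-size circuits. Write $q\in Q$ as a convex combination of vertices, and sample one of these rules independently in each interval. This proves 2, which implies 3.

Now assume 3. Fix a language in PSPACE and a length $k$. Let $\mathbb F$ be the smallest field of characteristic two with at least $k+2$ elements. Let $g:\mathbb F^k\to\mathbb F$ be the multilinear extension of the indicator of the language on $\{0,1\}^k$. It is computable in polynomial space.

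Let $\Phi$ start with random variables describing $z\in\mathbb F^k$, followed by chosen variables describing $y\in\mathbb F$. Let it continue with the formula given by the Fact for the statement $g(z)=y$. Then $\Phi$ has a perfect strategy. Encode $\Phi$ and apply Lemma 2 with $\eta=1/(48(k+1))$.

Let $x^*\in Q$ attain $V(w)$, let $x^+\in Q$ be positive, and put
$$\sigma=T^{-\gamma},\qquad q=\frac{(1-\sigma)x^*+\sigma x^+}{1+\sigma}.$$
The policy fulfills $q$, and $w\cdot q\ge(1-2\sigma)V(w)\ge C+\Gamma-2\eta$. There are finitely many rules of the allowed size. By Lemma 1(b), one of them has value at least $w\cdot q$, and hence expected score at least $\Gamma-3\eta$.

By (E2), we obtain a polynomial-size strategy that fails with probability at most $6\eta$. Given $y\ne g(z)$, it fails with probability at least $1/2$. Its choice of $y$ therefore equals $g(z)$ except with probability $12\eta=1/(4(k+1))$.

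We finish with the self-correction of Beaver and Feigenbaum [16]. Given any $u\in\{0,1\}^k$, choose $z$ uniformly and run the strategy on $u+\lambda z$ for $k+1$ distinct nonzero $\lambda\in\mathbb F$. Each of these points is uniform, and $g(u+\lambda z)$ has degree at most $k$ in $\lambda$. So interpolation returns $g(u)$ with probability at least $3/4$. Taking a majority of $O(k)$ trials and fixing the random bits gives a polynomial-size circuit that is correct for all $u$. This proves 1. ∎

## V. A Lower Bound for Line Systems

We now show that lines admit encodings. We first turn a line into a chain of registers, each storing the largest worth that waits at one rare link. We then program the registers to pass each variable toward the sink and to check one clause each.

### A. Registers on a Line

A *register game* has registers $0,\dots,m$ with contents $y_i$, initially zero. For each slot $t\le H$, it specifies a *threshold* $\theta_i(t)$, a *price* $\alpha_i(t)$, and an *offer* $v_i(t)$ for each register, and a *floor* $b(t)$. All these numbers lie in $[0,A]$, and the offers and the floor are nondecreasing in $t$. Slot $t$ proceeds as follows.

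1. The content $y_0$ is replaced by $\max\{y_0,b(t)\}$.
2. The player *loads* any set of registers, paying $\alpha_i(t)$ for each loaded $i$.
3. Register $i$ earns $(y_i-\theta_i(t))^+$, unless $i$ or $i+1$ is loaded.
4. Each loaded $y_i$ is replaced by $\max\{y_i,v_i(t)\}$. For register $0$, this happens only with probability $1/2$.

The *payoff* is the total earned minus the total paid.

**Lemma 3.** For each register game with $A\ge1$, there is a scoring game on a line of $6(m+1)$ links, with $\Lambda=3HA$, and an explicit constant $C_0$, with the following properties. Transmissions on $m+1$ designated links represent loads. Every run scores at most $C_0$ plus the payoff of its loads. Every way of playing the register game can be carried out with equality.

*Proof.* From the far end to the sink, name the links $(0,1),\dots,(0,6),(1,1),\dots,(m,6)$. Let $Z=2A$. In each slot $t$, generate packets at the sending ends of the links as follows.

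| Link | Type | Worth of the new packet |
|---|---|---|
| $(i,1)$ | rare | $tZ$ |
| $(i,2)$ | rare | $tZ+\alpha_i(t)$ |
| $(i,3)$ | reliability $1/2$ if $i=0$, otherwise $1$ | $v_i(t)$ |
| $(i,4)$ | rare | $b(t)$ if $i=0$, otherwise no packet |
| $(i,5)$ | rare | $tZ+\theta_i(t)$ |
| $(i,6)$ | rare | $tZ$ |

The worths in each row are nondecreasing in $t$. A transmission on $(i,3)$ represents a load of register $i$. The best worth waiting at $(i,4)$, taken as zero if there is no packet, is then at most $y_i$. It equals $y_i$ if every load uses the newest packet.

Fix a slot and its loads. The links $(i,3)$ separate the rare links into groups
$$(i,4),\ (i,5),\ (i,6),\ (i+1,1),\ (i+1,2),\qquad -1\le i\le m,$$
where links that do not exist are omitted. Different groups do not interfere. Measure the score of a group relative to its *baseline*, the total worth of the new packets at $(i,5)$ and $(i+1,2)$.

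If an existing pair $\{(i,5),(i,6)\}$ or $\{(i+1,1),(i+1,2)\}$ is silent, the relative score is at most $A-Z=-A$. Otherwise, since $(i,6)$ and $(i+1,1)$ interfere, there are three choices:

- Using $(i,5)$ and $(i+1,2)$ gives at best $0$.
- Using $(i,5)$ and $(i+1,1)$ gives at best $-\alpha_{i+1}(t)$.
- Using $(i,6)$ and $(i+1,2)$ gives at best $-\theta_i(t)$. If $i$ is not loaded, $(i,4)$ can be added, which gives at best $y_i-\theta_i(t)$.

If $i+1$ is loaded, only the second choice is allowed, and the optimum is $-\alpha_{i+1}(t)\ge-A$. If $i$ is loaded and $i+1$ is not, the optimum is $0$. If neither is loaded, the bound is $(y_i-\theta_i(t))^+$, read as $0$ for $i=-1$. These bounds are attained when loads use the newest packets. Summing over groups and slots proves the lemma, with $C_0$ the sum of the baselines. ∎

### B. Evaluating a Formula

**Theorem 2.** Lines admit encodings. Hence all conclusions of Theorem 1 hold for half-duplex line systems.

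*Proof.* By Lemma 3, it suffices to construct a register game. Let $M=30000\,mn$.

**Layout.** The game has $n$ rounds. Round $j$ consists of one *coin slot* followed by *windows* $W_{1j},\dots,W_{mj}$. Register $i\ge1$ is meant to be loaded once in $W_{ij}$, and then to hold $jM+s$ for a *symbol*
$$s=4a+x,\qquad a\in\{0,\dots,7\},\quad x\in\{0,1\}.$$
Here $x$ is meant to be $x_j$. The *record* $a$ is meant to list, in binary, the values of those variables of $K_i$ that are among $x_1,\dots,x_j$. The initial content corresponds to $j=s=0$.

Let $G_{ij}=2^k\le8$, where $k$ is the number of variables of $K_i$ among $x_1,\dots,x_{j-1}$. Window $W_{ij}$ consists of blocks $o=0,\dots,G_{ij}-1$. Block $o$ has $32$ *option slots* $(o,r)$, for $0\le r\le31$ with the even $r$ first, followed by one *pay slot*. A window thus has at most $264$ slots.

Loading in option $(o,r)$ claims that the old record of register $i$ is $o$ and that the symbol of register $i-1$ is $r$. This option produces
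$$x=r\bmod 2,\qquad a=\begin{cases}2o+x&\text{if }x_j\text{ occurs in }K_i,\\ o&\text{otherwise,}\end{cases}\qquad s=4a+x .$$
Note that $s\le29$ and that $s$ is nondecreasing along the window. We call $W_{1j}$ *free* if $x_j$ is a chosen variable. The claim $r$ is not checked in a free window.

**Parameters.** By default, thresholds equal $Y=(n+1)M$, which exceeds every content. By default, prices equal $A=(m+1)HY$, which exceeds the total possible earnings. A load at the default price is *forbidden*. The remaining parameters are as follows.

- Throughout round $j$, $b=jM$ and $v_0=jM+1$. If $x_j$ is random, then $\alpha_0=0$ in the coin slot.
- In the pay slots of $W_{ij}$, $\theta_i=(j-1)M$.
- In option $(o,r)$ of $W_{ij}$, $v_i=jM+s$ and $\alpha_i=(G_{ij}-o-\frac12)M+\beta_{ij}(o,r)$. Unless the window is free, also $\theta_{i-1}=jM+r$.
- For $i\ge1$, the offer $v_i$ starts at zero and changes only in these option slots.

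The correction to the price is
$$\beta_{ij}(o,r)=\Big[(G_{ij}-o)s+2o^2+\frac r2\Big]+\Big[2a^2+ax\Big]+\Big[G_{i+1,j}\frac{s(s+1)}2-\frac s2\Big]+\kappa .\tag{2}$$
We omit $r/2$ in a free window, the second bracket if $j=n$, and the third bracket if $i=m$. We set $\kappa=1$ if $j=n$ and the record $a$ falsifies $K_i$, and $\kappa=0$ otherwise. Then $0\le\beta_{ij}\le4000$. All parameters lie in $[0,A]$ and are polynomially bounded, and the offers are nondecreasing.

For each random variable $x_j$, let $\xi_j$ indicate whether a load in its coin slot would take effect. Define
$$I=\frac{mnM}2+\sum_{j\text{ random}}\Big(G_{1j}-\frac12\Big)\xi_j,$$
and take the target $\Gamma=C_0+E[I]$. Call a run *regular* if it has no forbidden load and exactly one load in each window.

**Irregular runs.** A run with a forbidden load has payoff at most $0$. Consider a run with no forbidden load. Its coin slots contribute nothing. Each slot of $W_{ij}$ earns at most $29$, plus $M$ if it is a pay slot that follows a load in this window.

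If the first load is in block $o$, these extra earnings total $(G_{ij}-o)M$, which exceeds its price by at most $M/2$. Every further load costs at least $M/2$. So a window contributes at most $M/2+10^4$ if it has exactly one load, and at most $10^4$ otherwise. Every irregular run therefore has payoff at most
$$(mn-1)M/2+10^4mn\le I-1 .$$

**Regular runs.** Suppose that option $(o,r)$, with symbol $s$, is taken in $W_{ij}$, and write $G=G_{ij}$. Let $s'=4a'+x'$ be the old symbol of register $i$. Let $jM+s''$ be the content of register $i-1$. For $i=1$, write $s_{0j}$ for $s''$. If $x_j$ is random, then $s_{0j}\in\{0,\xi_j\}$.

There are $o$ pay slots before the load, each earning $s'$, and $G-o$ after it, each earning $M+s$. In every option slot $(\tilde o,\tilde r)$ except the one taken, register $i-1$ earns $(s''-\tilde r)^+$. The window thus contributes
$$\frac M2-\beta_{ij}(o,r)+(G-o)s+os'+G\frac{s''(s''+1)}2-(s''-r)^+ ,\tag{3}$$
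without the last two terms if it is free. Define the penalties
$$P=2(o-a')^2-(o-a')x',\qquad P'=\tfrac12|s''-r|,$$
with $P'=0$ in a free window. We have $P=0$ if $o=a'$, and $P\ge1$ otherwise. Using
$$os'=2o^2+2a'^2+a'x'-P,\qquad (s''-r)^+=\tfrac12(s''-r)+\tfrac12|s''-r|,$$
we rewrite (3) as
$$\frac M2-\beta_{ij}(o,r)-P-P'+\Big[(G-o)s+2o^2+\frac r2\Big]+\Big[2a'^2+a'x'\Big]+\Big[G\frac{s''(s''+1)}2-\frac{s''}2\Big].$$
In a free window, $r/2$ and the last bracket are absent.

Now sum over all windows and compare with (2).

- The first bracket cancels the first bracket of $\beta_{ij}$.
- The second cancels the second bracket of $\beta_{i,j-1}$, and is zero if $j=1$.
- The third cancels the third bracket of $\beta_{i-1,j}$ if $i>1$. If $i=1$ and $x_j$ is random, it equals $(G_{1j}-\frac12)s_{0j}$.

The payoff of a regular run is therefore exactly
$$I-\sum_{j\text{ random}}\Big(G_{1j}-\frac12\Big)(\xi_j-s_{0j})-\sum_{\text{windows}}(P+P'+\kappa).\tag{4}$$
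Each subtracted term is zero or at least $1/2$.

**Verification of (E1).** Load register $0$ in the coin slot of every random variable, and regard the outcome $\xi_j$ as its value. In every window take $o=a'$. Take $r=s''$, except in a free window, where $r\in\{0,1\}$ is the choice of the perfect strategy. Every subtracted term in (4) is then zero.

**Verification of (E2).** The strategy simulates the given rule. When a random variable $x_j$ is revealed, it uses $\xi_j=x_j$ as the outcome of link $(0,3)$ in the coin slot. Other outcomes of that link come from private coins. For a chosen variable $x_j$, it simulates through $W_{1j}$ and sets $x_j=r\bmod2$ for the first option taken, or $x_j=0$ if there is none.

Suppose that the run is regular and that all subtracted terms in (4) vanish. Since $s_{0j}=\xi_j$ for random variables and $P'=0$, induction on $i$ shows that each register $i\ge1$ receives the bit $x_j$ in round $j$. Since $P=0$, induction on $j$ shows that all records are correct. Since $\kappa=0$, all clauses are satisfied.

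Thus every run has payoff at most $I$, and at most $I-1/2$ if the strategy fails. Taking expectations proves (E2). ∎

## VI. A Lower Bound for Two-Hop Systems

In Section V, distant packets cross many rare links, so their delivery probabilities are exponentially small. The next construction shows that hardness does not depend on this. Each of its packets, if served alone, is delivered with probability at least $T^{-6}$, and the weights of Lemma 2 are at most $\Lambda T^6$.

**Theorem 3.** Trees of depth two admit encodings. Hence all conclusions of Theorem 1 hold for half-duplex two-hop systems.

*Proof.* Let $H=3n+m$, $Z=2n+m+3$, and $\Lambda=ZH$. Create one relay for each of the $2n$ literals, and one spare relay. Each relay has a rare link to the sink, and a *background leaf* attached to it by a rare link.

The relay of a literal $u$ also has a *token leaf*. If $u$ is the positive literal of a random variable, this leaf's link has reliability $1/2$ and we put $k_u=0$. Otherwise it has reliability $1$ and we put $k_u=1$.

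Let $t_u=2j-1$ for $u=x_j$, and $t_u=2j$ for $u=\neg x_j$. The token leaf of $u$ generates a *token* of worth $\Lambda$ in slot $t_u$. The spare relay generates its own token in slot $1$, and has $t_u=0$.

Define the *bonus* $b_u(t)$ to be $2$ if $t=2n+j$ and $u\in\{x_j,\neg x_j\}$, to be $1$ if $t=3n+i$ and $u\in K_i$, and to be $0$ otherwise. In slot $t$, the background leaf of $u$ generates a packet of worth
$$c_u(t)=\begin{cases}k_u,&t\le t_u,\\ Zt-b_u(t),&t>t_u.\end{cases}$$
This is nondecreasing in $t$.

A relay that listens to its background leaf scores at best $c_u(t)$. It gives up this amount when its token leaf transmits. At most one relay can transmit to the sink in a slot. It must hold a token, and it gains $\Lambda-Zt+b_u(t)\ge0$ over listening. The spare relay can always do so.

Put $C_0=\sum_t\big(\Lambda-Zt+\sum_uc_u(t)\big)$. Given the transmissions of the token leaves, the best possible score is $C_0$ plus
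$$\sum_t\ \max_{u\text{ holds a token in slot }t}b_u(t)\ -\sum_{(u,t):\ \text{token leaf of }u\text{ transmits}}c_u(t).\tag{5}$$

For a random variable $x_j$, let $\xi_j$ be the outcome of its unreliable token link in slot $2j-1$. Put $I=n+m+\sum_{j\text{ random}}\xi_j$ and $\Gamma=C_0+E[I]$.

A transmission by a token leaf after slot $t_u$ costs at least $Z-2>2n+m$, and makes (5) negative. Suppose that there is none, and call a literal *open* if its relay receives its token. The contributions to (5) are integers, as follows.

- A chosen variable contributes at most $1$, with equality exactly when one of its two literals is open.
- A random variable contributes at most $1+\xi_j$, with equality exactly when its only open literal is the one made true by $x_j=\xi_j$.
- A clause contributes $1$ if it has an open literal, and $0$ otherwise.

For (E1), attempt the token of each random $x_j$ once, and open $\neg x_j$ if the attempt fails. For each chosen variable, open the literal selected by the perfect strategy. Then (5) equals $I$.

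For (E2), simulate the rule with $\xi_j=x_j$ for the random variables, using private coins for other outcomes. Set a chosen $x_j$ to $1$ exactly when the token of the literal $x_j$ is sent in slot $2j-1$. Then (5) is always at most $I$, and is at most $I-1$ when this assignment falsifies $\Phi$. ∎

## VII. The Closest Sensor First Policy for Path-Topology Systems

On a path, the Closest Sensor First Policy examines the sensors from the sink outward. A sensor transmits if it holds a packet and its parent is not transmitting. It sends the packet whose flow has the largest debt.

**Theorem 4.** The Closest Sensor First Policy is feasibility-optimal for path-topology systems with $h$ hops if and only if $h\le3$. For each $h\ge4$, it fails to fulfill a strictly feasible system with three flows, $T=h+5$, and reliabilities in $\{1/2,2/3,1\}$.

*Proof.* Let $h\le3$. By Theorem 1 of [1], a policy is feasibility-optimal if it maximizes $\sum_fd_f(k)^+E[e_f(k+1)]$ in every interval. The Closest Sensor First Policy delivers packets in decreasing order of debt. So it suffices to show, under a coupling, that its $j$-th delivery is as early as possible for every $j$.

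Number the links from the source. As in [1], fix the outcomes of the successive attempts on each link. Let $N_\ell[j]$ be the number of attempts up to the $j$-th success on link $\ell$, with $N_\ell[0]=0$. For $h\le2$, no two links can transmit together. The $j$-th delivery then needs $\sum_\ell N_\ell[j]$ slots, and the policy attains this.

Let $h=3$ and $i\le j$. Attempts on link 3 after its $(i-1)$-th success must follow the $i$-th success on link 1. Also, link 2 interferes with both other links. So under any rule, the $j$-th delivery needs at least
$$N_1[i]+N_2[j]+N_3[j]-N_3[i-1]\tag{6}$$
slots.

Under the policy, let $t$ be the last slot before the $j$-th delivery that starts with both relays empty. In slot $t$, link 1 has its $i$-th success for some $i\le j$, and $i-1$ packets have been delivered. Exactly one of links 1 and 2 transmits in each slot through $t$, so $t=N_1[i]+N_2[i-1]$.

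In each later slot through the $j$-th delivery, exactly one of links 2 and 3 transmits. Link 2 transmits only when the last relay is empty, so it has made exactly $N_2[j]$ attempts by that delivery. The delivery time therefore equals (6).

Now let $h\ge4$, and call the last four links $1,2,3,4$. Let $p_2=1/2$ and $p_4=2/3$, and let all other links have reliability $1$. Call the packets A, B, C in the order in which they leave the source.

Consider the event that the first attempts of A and B on link 2 succeed and the first attempt of A on link 4 fails. It has probability $1/12$. On this event, slot $h+1$ starts with A waiting at link 4, B at link 3, and C at link 1. Five slots remain.

In this state, the policy uses links 4 and 1. A *modified rule* instead uses links 3 and 1 for this one slot, and follows the policy at all other times.

Under the policy, A has five attempts on link 4. One slot must be spent moving B over link 3, so two deliveries need two successes in four attempts on link 4. Three deliveries need A to succeed at once. Then B crosses link 3, which blocks C. In the third slot, B must cross link 4 and C must cross link 2. Finally C must cross links 3 and 4.

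Under the modified rule, A and B both wait at link 4 with four slots left. Three deliveries need both to succeed at once. During these two slots, C has *two* attempts on link 2. It must then cross links 3 and 4.

The conditional probabilities are as follows.

| Deliveries | At least 1 | At least 2 | 3 |
|---|---|---|---|
| Closest Sensor First | $1-3^{-5}$ | $8/9$ | $(2/3)^3\cdot\frac12$ |
| Modified rule | $1-3^{-4}$ | $8/9$ | $(2/3)^3\cdot\frac34$ |

The modified rule therefore delivers $\frac1{12}\big(\frac2{27}-\frac2{243}\big)=\frac4{729}$ more packets per interval in expectation.

Under the policy, the number of deliveries in an interval does not depend on the debts. These numbers are independent and identically distributed, with some mean $\mu$. Put $q_f=(\mu+2/729)/3$ for each flow. By the strong law of large numbers, the policy does not fulfill $q$. The modified rule, with the flows ordered uniformly at random, gives each flow $(\mu+4/729)/3$. Hence the system is strictly feasible. ∎

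The proof of Theorem 3 in [1] asserts that the policy delivers every packet earliest for every realization of the attempt counts. The state above shows that this assertion fails. If C needs two attempts on link 2 and all other remaining attempts succeed, the policy needs six more slots, while the modified rule needs five.

## VIII. Concluding Remarks

We have shown that the efficient optimal scheduling available with full-duplex radios does not carry over to half-duplex radios unless PSPACE ⊆ P/poly, even on lines or two-hop trees. We have also shown that three hops is the exact limit for the optimality of the Closest Sensor First Policy on path-topology systems.

Our lower bounds concern accuracy $1+T^{-\gamma}$ and do not exclude constant-factor approximations. They use many sources, different generation times, and links of reliability $T^{-3}$. They do not settle the complexity of networks whose reliabilities are bounded below by a constant, or of path-topology systems of unbounded length.
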